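\documentclass[12pt, a4paper]{article}

\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}

\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand\theenumi\labelenumi

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{A Short Proof That a Binomial Random Variable\\
Exceeds Its Expectation\\ With Probability at Least $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We give a short proof of Doerr's theorem that a binomial random variable with
  parameters $n$ and $\ln(4/3)/n \le p < 1$ is strictly larger than its
  expectation with probability at least $1/4$. The whole range $np \ge 1$ is
  settled at once, using only the quotient of consecutive binomial probabilities
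  and one application of Markov's inequality. A few more lines give the case of
  equality and, for $1/n \le p < 1-1/n$, the sharp bound $1/27$ for exceeding
  the expectation by more than one.
\end{abstract}

\section{Introduction}

Let $X \sim \Bin(n,p)$ count the successes in $n$ independent trials with success
probability $p$. Many arguments in learning theory and in the analysis of
randomized algorithms need $X$ to lie above $E[X] = np$ with constant
probability. By the central limit theorem, this probability tends to $\frac12$ as
the variance grows. It takes more work to find the best constant that also holds
for small variance.

Rigollet and Tong~\cite{RigolletT11} treated the range $p \le \frac12$. Greenberg
and Mohri~\cite{GreenbergM14} showed $\Pr[X \ge E[X]] > \frac14$ for all
$p > \frac1n$ by means of the Camp--Paulson approximation. Pelekis and
Ramon~\cite{PelekisR16} obtained a variance-dependent bound by estimating how far
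$X$ overshoots its expectation on average. Doerr~\cite{Doerr18} then proved
\begin{equation}\label{eq:goal}
  \Pr[X > E[X]] \ge \tfrac14
  \qquad \text{for all } \ln(\tfrac43)/n \le p < 1 .
\end{equation}
His proof combines Stirling's formula and the value of the binomial median with
separate estimates for seven families of parameters and four individual cases.

Two shorter routes to~\eqref{eq:goal} have been found since.
Pinelis~\cite{Pinelis21} and Wiklund~\cite{Wiklund23} use stochastic domination
to pass to an integral expectation $k$. They then iterate the inequality
\[
  \Pr[\Bin(n+1,\tfrac{k}{n+1}) > k] \ge \Pr[\Bin(n,\tfrac kn) > k],
  \qquad 1 \le k < n,
\]
to reach the lower bound $(\frac{k}{k+1})^{k+1}$, which is smallest for $k=1$.
The difficulty lies in the displayed inequality, which goes back to Anderson and
Samuels~\cite{AndersonS67} and rests on a comparison theorem of
Hoeffding~\cite{Hoeffding56}. (Pinelis also gives a longer proof via the
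Berry--Esseen theorem.) The second route is the following recent result, applied
with $k = \lfloor np \rfloor$ and $\gamma = \frac12$.

\begin{theorem}[Ai, Karagiannis, Ku\v{z}elka, and Pelekis~\cite{AiKKP26}]\label{tifr}
  Let $Y$ be an integer-valued random variable with finite expectation such that
  the sequence $j \mapsto \Pr[Y \ge j]$ is log-concave. Let $k \le E[Y]$ be an
  integer and $0 < \gamma \le \frac12$. If
  $\Pr[Y = k+1] \ge \gamma \Pr[Y = k] > 0$, then
  $\Pr[Y > k] \ge \frac{\gamma}{1+2\gamma}$.
\end{theorem}

The proof of Theorem~\ref{tifr} is the closest to ours. It has two cases. When
$\Pr[Y > k] \le \Pr[Y = k]$, it bounds $\Pr[Y < k]$ by the expected overshoot
above $k$ and ends with a quadratic inequality. Otherwise, it majorizes the tail
probabilities by a geometric sequence, truncates $Y$ at a point determined by
$d = \lfloor \Pr[Y > k]/\Pr[Y = k] \rfloor$, and uses monotonicity properties of
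$x \mapsto (1-x)x^{d+1}$ and of $r \mapsto (1-\frac1r)^r$.

In this work, we show that for binomial distributions the second argument can be
dropped entirely. We apply Markov's inequality at a distance $t$ below
$\lfloor np \rfloor$ and bound the probabilities of the $t$ values in between by
one common number. For the right $t$, the width of the distribution cancels, and
all that is left of~\eqref{eq:goal} is
\[
  \tfrac2x + x \le 3 \qquad \text{for } 1 \le x \le 2 .
\]
This step is what is new here. The overshoot estimate~\eqref{eq:far} below and
the computation~\eqref{eq:main} with $t=1$ are already in~\cite{AiKKP26}. The
resulting proof (Theorem~\ref{tmain}) uses none of the results above. For
$np \ge 1$, it needs no case distinction, no calculus, and no comparison with
another distribution, not even the reduction to integral~$np$.

We also deduce that $\Pr[X > E[X]+1] \ge \frac1{27}$ for
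$\frac1n \le p < 1-\frac1n$ (Theorem~\ref{tplusone}). This was shown
in~\cite{Doerr18}, with the rounded constant $0.0370$, by a second case analysis,
and in~\cite{Wiklund23} via Hoeffding's theorem. Our subject is these uniform
constants; we do not revisit the parameter-dependent bounds
of~\cite{PelekisR16,Doerr18,Wiklund23}.

\section{Preliminaries}

We write $\N$ for the set of positive integers, $[a..b]$ for the set of integers
from $a$ to $b$, and $y^+ := \max\{y,0\}$. For $X \sim \Bin(n,p)$ with
$0 < p < 1$, let
\[
  P_j := \Pr[X = j] = \binom nj p^j (1-p)^{n-j}
  \qquad \text{and} \qquad
  T_j := \Pr[X \ge j].
\]
The quotients
\begin{equation}\label{eq:ratio}
  r_j := \frac{P_{j+1}}{P_j} = \frac{(n-j)\,p}{(j+1)(1-p)},
  \qquad j \in [0..n-1],
\end{equation}
are decreasing in $j$. We need two standard consequences of this formula.

\begin{lemma}\label{lratio}
  Let $n \in \N$ and $0 < p < 1$.
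  \begin{enumerate}
    \item\label{itleft} For all integers $0 \le j \le np$, we have
      $r_j \ge \frac{np}{j+1}$.
    \item\label{itright} The quotient $T_j/P_j$ is decreasing in $j \in [0..n]$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For~\ref{itleft}, insert $n-j \ge n(1-p)$ into~\eqref{eq:ratio}.
  For~\ref{itright}, write
  \[
    T_j/P_j = 1 + r_j + r_j r_{j+1} + \dots + r_j r_{j+1} \cdots r_{n-1}.
  \]
  Replacing $j$ by $j+1$ removes the last summand and increases none of the
  others.
\end{proof}

\section{Proofs of the Results}

\begin{theorem}\label{tmain}
  If $n \in \N$, $\ln(\frac43)/n \le p < 1$, and $X \sim \Bin(n,p)$, then
  \[
    \Pr[X > E[X]] \ge \tfrac14 .
  \]
\end{theorem}

\begin{proof}
  If $np < 1$, then, as in~\cite{Doerr18},
  $\Pr[X > E[X]] = 1-(1-p)^n > 1-e^{-np} \ge \frac14$.

  So let $np \ge 1$. Then $k := \lfloor np \rfloor$ lies in $[1..n-1]$. Put
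  \[
    T := T_{k+1} = \Pr[X > E[X]]
    \qquad \text{and} \qquad
    L := T/P_{k+1} \ge 1 .
  \]
  Lemma~\ref{lratio}~\ref{itleft} gives $r_j \ge 1$ for $j < k$ and
  $r_k \ge \frac{k}{k+1} \ge \frac12$, that is,
  \begin{equation}\label{eq:near}
    P_0 \le \dots \le P_k \le 2P_{k+1} = 2T/L .
  \end{equation}
  From $E[X] \ge k$ and Lemma~\ref{lratio}~\ref{itright}, we obtain
  \begin{equation}\label{eq:far}
    E[(k-X)^+] \le E[(X-k)^+] = \sum_{j=k+1}^n T_j
    \le \sum_{j=k+1}^n L P_j = LT .
  \end{equation}
  Let $t := \lfloor L \rfloor$ and $x := L/t$, so that $1 \le x < 2$. We
  apply~\eqref{eq:near} to the $t$ values in $[k-t+1..k]$, and Markov's
  inequality with~\eqref{eq:far} to the event $(k-X)^+ \ge t$. This yields
  \begin{equation}\label{eq:main}
  \begin{aligned}
    1-T &= \Pr[k-t < X \le k] + \Pr[X \le k-t] \\
        &\le t \cdot \frac{2T}{L} + \frac{LT}{t}
         = \Big(\frac2x + x\Big)\, T \le 3T,
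  \end{aligned}
  \end{equation}
  where the last step is $(x-1)(x-2) \le 0$. Hence $T \ge \frac14$.
\end{proof}

The proof also shows that the inequality is strict unless
$(n,p) = (2,\frac12)$, where equality holds. We have seen this for $np < 1$.
Suppose that $np \ge 1$ and $T = \frac14$. Then both estimates
in~\eqref{eq:main} are tight, so $x = 1$ and every value in $[k-t+1..k]$ has
probability $2P_{k+1}$. In particular,
$\frac12 = r_k \ge \frac{np}{k+1} \ge \frac{k}{k+1}$, which forces $np = k = 1$.
Now $r_0 = \frac{1}{1-p} > 1$, so $P_0 < P_1$ and therefore $t = 1$. Thus
$L = xt = 1$, that is, $T_2 = P_2$. This means $n = 2$ and $p = \frac12$.

\subsection*{Exceeding the Expectation by More Than One}

To move the threshold up by one, it suffices to estimate one more quotient.

\begin{theorem}\label{tplusone}
  If $n \ge 3$, $\frac1n \le p < 1-\frac1n$, and $X \sim \Bin(n,p)$, then
  \[
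    \Pr[X > E[X]+1] \ge \tfrac1{27} > 0.0370 .
  \]
  The value $\frac1{27}$ is attained exactly for $(n,p) = (3,\frac13)$.
\end{theorem}

\begin{proof}
  Here $k := \lfloor np \rfloor$ lies in $[1..n-2]$, and the probability in
  question is $T_{k+2}$. For $n = 3$ it equals $p^3$, and the claims follow from
  $p \ge \frac13$.

  Let $n \ge 4$. Inserting $\frac{p}{1-p} \ge \frac{k}{n-k}$
  into~\eqref{eq:ratio} gives
  \[
    r_{k+1} \ge \frac{k}{k+2} \cdot \frac{n-k-1}{n-k}.
  \]
  The right-hand side is at least $\frac13 \cdot \frac23$ for $k = 1$ and at
  least $\frac12 \cdot \frac12$ for $k \ge 2$. Either way,
  $P_{k+1} \le \frac92 P_{k+2} \le \frac92 T_{k+2}$. By Theorem~\ref{tmain},
  \[
    \tfrac14 \le T_{k+1} = P_{k+1} + T_{k+2} \le \tfrac{11}{2}\, T_{k+2},
  \]
  and so $T_{k+2} \ge \frac1{22} > \frac1{27}$.
\end{proof}

\begin{thebibliography}{AKKP26}

\bibitem[AKKP26]{AiKKP26}
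Jianhang Ai, Vassilis Karagiannis, Ond\v{r}ej Ku\v{z}elka, and Christos Pelekis.
\newblock On the probability that a discrete IFR random variable exceeds its mean.
\newblock arXiv:2610.24726, 2026.

\bibitem[AS67]{AndersonS67}
T.~W. Anderson and S.~M. Samuels.
\newblock Some inequalities among binomial and Poisson probabilities.
\newblock In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical
Statistics and Probability, Volume~1}, pages 1--12. University of California
Press, 1967.

\bibitem[Doe18]{Doerr18}
Benjamin Doerr.
\newblock An elementary analysis of the probability that a binomial random
variable exceeds its expectation.
\newblock \emph{Statistics \& Probability Letters}, 139:67--74, 2018.
arXiv:1712.00519.

\bibitem[GM14]{GreenbergM14}
Spencer Greenberg and Mehryar Mohri.
\newblock Tight lower bound on the probability of a binomial exceeding its
expectation.
\newblock \emph{Statistics \& Probability Letters}, 86:91--98, 2014.

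\bibitem[Hoe56]{Hoeffding56}
Wassily Hoeffding.
\newblock On the distribution of the number of successes in independent trials.
\newblock \emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem[Pin21]{Pinelis21}
Iosif Pinelis.
\newblock Best lower bound on the probability of a binomial exceeding its
expectation.
\newblock \emph{Statistics \& Probability Letters}, 179:109224, 2021.

\bibitem[PR16]{PelekisR16}
Christos Pelekis and Jan Ramon.
\newblock A lower bound on the probability that a binomial random variable is
exceeding its mean.
\newblock \emph{Statistics \& Probability Letters}, 119:305--309, 2016.

\bibitem[RT11]{RigolletT11}
Philippe Rigollet and Xin Tong.
\newblock Neyman--Pearson classification, convexity and stochastic constraints.
\newblock \emph{Journal of Machine Learning Research}, 12:2831--2855, 2011.

\bibitem[Wik23]{Wiklund23}
Tilo Wiklund.
\newblock Another look at binomial and related distributions exceeding values
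close to their centre.
\newblock arXiv:2308.05435, 2023.

\end{thebibliography}

\end{document}
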